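# Learning Polynomial Transformations Without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an unknown degree-$\omega$ polynomial map $F:\mathbb R^r\to\mathbb R^d$ from samples $F(g)$, where $g$ is a hidden Gaussian seed. Existing algorithms assume that $F$ is smoothed or highly structured, because in the worst case the distribution does not even determine $F$ up to rotation.

We show that having many outputs suffices by itself. For every fixed $\omega\ge2$, *every* map with $d\gg r^{\omega-1/(\omega+1)}$ linearly independent coordinates can be recovered up to rotation, with vanishing relative error, in polynomial time. There is no assumption of randomness, genericity or low rank. The algorithm also tolerates Gaussian noise and a constant fraction of outliers.

The statement fails at $d\asymp r^{\omega-1}$. It also fails for every algorithm that sees only a fixed number of moments. Ours uses moments of order at most $2\omega+2$ together with one raw sample.

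## 1 Introduction

A deep generative model produces data by applying a network to a Gaussian seed. With polynomial activations, the data are a *polynomial transformation* $F(g)$ of $g\sim N(0,\mathrm{Id}_r)$. Rotating the seed does not change the distribution, so one can only hope to learn $F$ up to this *gauge symmetry*.

Chen, Li, Li and Zhang [CLLZ23] showed how to do so in polynomial time for two classes of *smoothed* networks. The first consists of quadratic networks with $d=\tilde\Omega(r^2)$ outputs. The second consists of networks of odd degree $\omega$ and constant tensor rank $\ell$, with $d\ge r^{C\omega\ell}$ outputs.

Two examples motivate the smoothing. The cubics $x_1^3+x_1x_2^2$ and $x_1^3-3x_1x_2^2$ have the same law but are not rotations of each other [Grü75]. Also, recovering a single worst-case quadratic form takes $\exp(\Omega(r))$ samples [CLLZ23].

Both examples have one output, whereas the algorithms require many. One can inflate $d$ by repeating an output, so let us count only linearly independent ones. We then arrive at a question that seems not to have been considered:

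<p align="center"><i>Can a polynomial network with many outputs be hard to learn at all?</i></p>

### 1.1 Our Contributions

**A worst-case algorithm.** For recovery with vanishing relative error, the answer is no.

**Theorem 1.1** (Informal, see Corollary 2.3). *Fix $\omega\ge 2$. Every degree-$\omega$ network with $d$ linearly independent outputs can be learned in $\mathrm{poly}(r)$ time and samples, in both parameter and Wasserstein distance. In whitened output coordinates, the relative squared error is*
$$O\big(r^{\omega-1/(\omega+1)}/d\big).$$

Thus $d\gg r^{5/3}$ outputs suffice for arbitrary quadratic networks, and $d\gg r^{11/4}$ suffice for arbitrary cubic networks. In particular, gauge symmetry is asymptotically the only symmetry of any network with this many outputs.

The outputs may span a vanishing fraction of the degree-$\omega$ forms, chosen by an adversary. They need not determine the seed. For example, the theorem covers any invertible linear image of the matrix product $XY$, where $X$ and $Y^\top$ are Gaussian $n\times 100$ matrices.

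**Robustness.** For normalized data, the same error bound holds under additive Gaussian noise of unknown covariance, even when a constant fraction of the samples is replaced by an adversary (Theorem 2.2). Without outliers, the algorithm is purely spectral.

**Lower bounds.** We complement the algorithm as follows.

**Theorem 1.2** (Informal, see Propositions 9.1 and 9.2). *There are networks with $d\asymp r^{\omega-1}$ independent outputs that have the same law and are at constant relative distance. For every $k$, there are networks with $d\asymp r^\omega$ independent outputs whose first $k$ moments agree and whose laws are at constant relative Wasserstein distance.*

The guarantee of [CLLZ23] is stronger on the smoothed networks it covers, since it recovers every output to any desired accuracy. Ours is averaged over the outputs and has an inverse polynomial error floor. Some such floor is unavoidable in the worst case, by Proposition 9.1. We do not settle the range between $r^{\omega-1}$ and $r^{\omega-1/(\omega+1)}$.

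## 2 Generative Model

Fix $\omega\ge2$ and let $r\ge2$. The notation $\lesssim$ hides constants depending only on $\omega$. We count real arithmetic operations and treat eigendecompositions as exact.

A *network* is a polynomial map $F:\mathbb R^r\to\mathbb R^d$ of degree at most $\omega$. We write $F(x)=Tx^{\otimes\omega}+(\text{lower-order terms})$, where $T$ is a $d\times r^\omega$ matrix whose rows are symmetric tensors.

**Definition 2.1** (Parameter distance). For networks $F,F'$, let
$$\mathrm{dist}(F,F')^2=\min_{U\in O(r)}\mathbb E\,|F(Ug)-F'(g)|^2 .$$

This is a pseudometric, and it dominates the $W_2$ distance between the two laws. By comparing top Hermite components, it also dominates $\min_U\|TU^{\otimes\omega}-T'\|_F$.

**Theorem 2.2.** *There are $\varepsilon_0=\varepsilon_0(\omega)>0$ and an algorithm with the following guarantee. Let $F$ be any network with $d\le(r+1)^\omega$, and let $B$ be any $d\times d$ matrix. Let*
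$$z=F(g)+B\xi,$$
*where $g,\xi$ are independent standard Gaussians, and suppose that $\mathbb E zz^\top\preceq\mathrm{Id}$.*

*The algorithm receives $r$ and $r^{O(\omega^2)}$ samples of $z$, after an adversary has inspected them and replaced an $\varepsilon_0$ fraction. In time $r^{O(\omega^2)}$ it outputs a homogeneous network $\hat F$ such that, with probability at least $0.94$,*
$$\mathrm{dist}(F,\hat F)^2\lesssim r^{\omega-1/(\omega+1)} .$$

**Corollary 2.3.** *Let $F$ be any network with linearly independent coordinates, and let $\Sigma=\mathbb E F(g)F(g)^\top$. From $r^{O(\omega^2)}$ samples of $F(g)$, and in that much time, one can compute $\hat F$ such that, with probability at least $0.9$,*
$$\frac{\mathrm{dist}(\Sigma^{-1/2}F,\ \Sigma^{-1/2}\hat F)^2}{\mathbb E|\Sigma^{-1/2}F(g)|^2}\lesssim\frac{r^{\omega-1/(\omega+1)}}{d}.$$

## 3 Technical Overview

We use the moments to learn how to *differentiate the network at a sample*, without knowing the seed of that sample.

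**Quadratic case.** Suppose $z_a=g^\top Q_ag$ with $Q_a$ traceless. Let $J$ be the Jacobian at $g$, with rows $J_a=2Q_ag$. Then
$$z_az_b=(\text{degree-4 Hermite part})+\langle J_a,J_b\rangle+(\text{constant}).$$
View each term as a random vector in $\mathbb R^{d^2}$. The first has covariance of operator norm $O(1)$ for every normalized network. The second is quadratic in $g$, so it lies in a fixed subspace of dimension at most $r^2$. Principal component analysis of $z\otimes z$ therefore recovers $JJ^\top$ from $z$ with squared error $O(r^2)$. For whitened outputs, the squared norm of $JJ^\top$ is at least of order $d^2/r$, which is much larger.

Multiplying the estimate by $z$ and repeating gives the tensor
$$2J_b^\top Q_aJ_c+2J_a^\top Q_bJ_c .$$
Now take one sample and factor $JJ^\top$. This determines $J$ up to a rotation, and choosing a factor fixes the gauge. Inverting $J$ on the indices $b,c$ turns the first term into $2Q_a$. The second term, as a matrix with rows indexed by $a$, has rank at most $r$. It therefore damages only $r$ of the $d$ output directions.

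**Higher-degree case.** After $\omega$ rounds we obtain many terms. One is $\omega!\,T$ contracted with $\omega$ copies of $J$. All the others together have rank $O(r^{\omega-1})$.

In the worst case $J$ can be singular, and the unwanted terms can be large. We show that seed directions in which $J$ is small carry little of $T$. We also show that a low-rank error of any magnitude becomes harmless once singular values are truncated.

## 4 Related Work

**Learning generative models.** The closest work is [CLLZ23], which reduces learning to tensor ring decomposition and low-rank factorization and solves both by sum-of-squares. Those reductions retain only moments of order at most three. By Proposition 9.2, such moments cannot yield Theorem 1.1. Statistical query lower bounds for ReLU generators appear in [CLL22].

Assaad [Ass26] proves that every polynomial is determined up to rotation by joint moments of its values at *correlated* seeds. Independent samples do not provide these moments.

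**Jacobians and Gaussian calculus.** Singer and Coifman [SC08] used $JJ^\top$ for nonlinear independent component analysis, estimating it from short bursts of a latent diffusion. In Gaussian analysis, $JJ^\top$ is the Malliavin matrix, or carré du champ. Nourdin and Peccati [NP10] use closely related iterates to express cumulants. That a derivative transforms tensorially modulo the span of lower derivatives is the idea behind projective fundamental forms [GH79]. Our contribution is to learn these iterates, as functions of the output, from independent samples of an arbitrary network.

**Dense instances.** Our additive guarantee is in the spirit of approximation schemes for dense worst-case problems [AKK99, FK99]. Lemmas 5.4 and 5.5 are variants of standard singular value thresholding estimates; see [Cha15].

## 5 Technical Preliminaries

### 5.1 Gaussian polynomials

A *polynomial vector* $P$ is a vector of polynomials of degree $O_\omega(1)$ in $x=(g,\xi)$. We identify $P$ with the matrix whose rows are the coefficients of its coordinates in the orthonormal Hermite basis. This matrix times its transpose is $\mathbb E[P(x)P(x)^\top]$. Hence
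$$\|P\|_F^2=\mathbb E|P(x)|^2,\qquad \|P\|_{\rm op}^2=\|\mathbb E P(x)P(x)^\top\|_{\rm op},$$
and $\operatorname{rank}P$ is the dimension of the span of the coordinates. Hypercontractivity and Minkowski's inequality give $\mathbb E|P|^4\le 9^{\deg P}(\mathbb E|P|^2)^2$.

For a tensor $A$ of order $p$, let $I_p(A)$ be the degree-$p$ Hermite component of $\langle A,x^{\otimes p}\rangle$. Components of different degrees are orthogonal. Moreover $\mathbb E I_p(A)^2\le p!\,\|A\|_F^2$, with equality when $A$ is symmetric. For symmetric $A$ and $S$,
$$\partial_iI_p(A)=p\,I_{p-1}(A(e_i,\cdot)),\qquad I_p(A)I_q(S)=\sum_{j\ge0} j!\binom pj\binom qj I_{p+q-2j}(A\otimes_jS),\tag{1}$$
where $\otimes_j$ contracts $j$ pairs of indices [NP12, Chapter 2]. We apply $I_p$ to matrices row by row.

In Sections 5–7 we work under the hypotheses of Theorem 2.2. Write $F=\sum_{q\le\omega}I_q(S_q)$, where the rows of $S_q$ are symmetric tensors over $\mathbb R^r$ and $S_\omega=T$. Since $\mathbb Ezz^\top=\sum_q q!\,S_qS_q^\top+BB^\top$,
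$$\|S_q\|_{\rm op}\le1,\qquad\|B\|_{\rm op}\le1.\tag{2}$$

### 5.2 Rough moments

**Lemma 5.1.** *Let $\mathcal V$ be a fixed $n$-dimensional space of polynomials of degree $O_\omega(1)$. Take $N\ge C_\omega n^2$ samples. With probability $0.99$, the empirical mean of $p^2$ lies in $[\frac12,\frac32]\cdot\mathbb Ep^2$ for all $p\in\mathcal V$.*

*Proof.* Let $h$ list an orthonormal basis of $\mathcal V$. Then $\mathbb E\|\frac1N\sum_i h(x_i)h(x_i)^\top-\mathrm{Id}\|_F^2\le\mathbb E|h|^4/N\lesssim n^2/N$. Apply Markov's inequality. ∎

The next fact is needed only when there are outliers.

**Fact 5.2** ([KSS18]). *For all $C,\delta>0$ there are $\varepsilon>0$ and a polynomial-time algorithm with the following guarantee. Let $y\in\mathbb R^n$ have mean zero and covariance $\Sigma\succ0$. Suppose that $C(\mathbb E\langle u,y\rangle^2)^j-\mathbb E\langle u,y\rangle^{2j}$ is a sum of squares in $u$ for $1\le j\le4$. Given an $\varepsilon$-corrupted sample of size at least $\mathrm{poly}(n)$, the algorithm outputs $\hat\Sigma$ satisfying $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$ with probability $1-\delta$.*

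The sum-of-squares hypothesis holds for vectors of bounded-degree polynomials in uniform signs, with $C$ depending only on the degree [BBH+12, KOTZ14]. It extends to Gaussian variables: replace each by a normalized sum of signs, pass to the limit, and use that the cone of sums of squares is closed.

Let $M_k=\mathbb E\,z^{\otimes k}(z^{\otimes k})^\top$. We call symmetric matrices $\hat M_2,\dots,\hat M_{\omega+1}$ *rough moments* if
$$M_k\preceq\hat M_k\preceq4(M_k+\mathrm{Id})\quad\text{for each }k.$$

**Lemma 5.3.** *For small enough $\varepsilon_0(\omega)$, rough moments can be computed with probability $0.99$ using $r^{O(\omega^2)}$ time and samples.*

*Proof.* Without outliers, double the empirical moments and apply Lemma 5.1.

With outliers, map each sample to $y=\zeta z^{\otimes k}+\xi'$, where $\zeta\in\mathbb R$ and $\xi'\in\mathbb R^{d^k}$ are fresh standard Gaussians. For an uncorrupted sample, $y$ is a mean-zero polynomial in Gaussians with covariance $M_k+\mathrm{Id}$. Apply Fact 5.2 with $\delta=0.01/\omega$ and double the result. ∎

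### 5.3 Separating bounded matrices from low-rank ones

Let $\mathrm{clip}(Y)$ replace each singular value $\sigma$ of $Y$ by $\min(\sigma,1)$. The first lemma recovers the bounded part of a sum.

**Lemma 5.4.** *If $Y=V+L+E$ with $\|V\|_{\rm op}\le1$ and $\operatorname{rank}L\le\rho$, then $\|\mathrm{clip}(Y)-V\|_F\le\sqrt{8\rho}+\|E\|_F$.*

*Proof.* Clipping is the Euclidean projection onto the operator norm ball, so it is $1$-Lipschitz and we may assume $E=0$. Then $Y$ has at most $\rho$ singular values above $1$. Hence $\mathrm{clip}(Y)-V=(\mathrm{clip}(Y)-Y)+L$ has rank at most $2\rho$. Its operator norm is at most $2$. ∎

The second lemma recovers the low-rank part, using only a rough estimate of $YY^\top$.

**Lemma 5.5.** *Let $\nu'\ge\nu\ge1$. Suppose that $Y=L+V+E$ and $L=V'+E'$, where*
$$\operatorname{rank}L\le\rho,\qquad\|V\|_{\rm op}\le\nu,\qquad\|V'\|_{\rm op}\le\nu'.$$
*Let $YY^\top\preceq\hat M\preceq4(YY^\top+\mathrm{Id})$, and let $\Pi$ be the spectral projector of $\hat M$ for the interval $(20\nu^2,80\nu'^2]$. Then*
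$$\|\Pi Y\|_{\rm op}\le10\nu',\qquad\|\Pi Y-L\|_F\le7\nu\sqrt\rho+6\|E\|_F+2\|E'\|_F .$$

*Proof.* For $t\ge1$, let $\Pi_t$ be the spectral projector of $\hat M$ for $(20t^2,\infty)$, so that $\Pi=\Pi_\nu-\Pi_{2\nu'}$. We have $\|(\mathrm{Id}-\Pi_t)Y\|_{\rm op}\le5t$, which gives the first claim.

Every unit vector $u$ in the range of $\Pi_t$ satisfies $|u^\top Y|^2\ge5t^2-1\ge4t^2$. So for any projector $\Pi'\preceq\Pi_t$ and any $X$ with $\|X\|_{\rm op}\le t$,
$$\|\Pi'Y\|_F\le2\|\Pi'(Y-X)\|_F.\tag{3}$$
We bound the three terms of
$$\Pi Y-L=\Pi_\nu(Y-L)-(\mathrm{Id}-\Pi_\nu)L-\Pi_{2\nu'}Y .$$

For the first, split $\Pi_\nu=\Pi'+\Pi''$ into orthogonal projectors with $\Pi'L=0$ and $\operatorname{rank}\Pi''\le\rho$. By (3) with $X=V$, we have $\|\Pi'(Y-L)\|_F\le2\|E\|_F$. Also $\|\Pi''(Y-L)\|_F\le\nu\sqrt\rho+\|E\|_F$.

For the second, let $Q$ project onto the row space of $L$. Then $(\mathrm{Id}-\Pi_\nu)L=(\mathrm{Id}-\Pi_\nu)(Y-V-E)Q$, which has Frobenius norm at most $6\nu\sqrt\rho+\|E\|_F$.

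For the third, (3) with $X=V+V'$ gives $\|\Pi_{2\nu'}Y\|_F\le2\|E+E'\|_F$. ∎

## 6 Learning Derivatives from Moments

For a polynomial vector $P$, define
$$\Gamma(P)=\sum_{i=1}^r\frac{\partial P}{\partial g_i}\otimes\frac{\partial F}{\partial g_i}.$$
Let $G_0=F$ and $G_{k+1}=\Gamma(G_k)$. Then $G_k$ takes values in $(\mathbb R^d)^{\otimes(k+1)}$, depends only on $g$, and has degree at most
$$m_k=\omega+k(\omega-2).$$
We approximate $G_k$ by an explicit polynomial in $z$. Below, $K$ is the constant from Lemma 6.2.

> **Algorithm 1.** *Input:* rough moments.
> 1. Set $W_0=\mathrm{Id}_d$ and $\nu_k=K(10K\sqrt r)^k$.
> 2. For $k=0,\dots,\omega-1$, let $\Pi^{(k)}$ be the spectral projector of $(W_k\otimes\mathrm{Id})\hat M_{k+2}(W_k\otimes\mathrm{Id})^\top$ for the interval $(20\nu_k^2,\,80r\nu_k^2]$. Set $W_{k+1}=\Pi^{(k)}(W_k\otimes\mathrm{Id})$.
> 3. Output the maps $P_k(z)=W_kz^{\otimes(k+1)}$.

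In the analysis we fix the matrices $W_k$ and regard $P_k$ as a polynomial vector in $(g,\xi)$.

**Theorem 6.1.** *For any rough moments and all $1\le k\le\omega$, we have $\|P_k-G_k\|_F^2\lesssim r^{m_k+k-1}$.*

### 6.1 Multiplying by the output

**Lemma 6.2.** *There is $K=K(\omega)\ge1$ such that every polynomial vector $P$ of degree at most $\omega^2$ satisfies:*

1. $\|\Gamma(P)\|_F^2\lesssim r^{\omega-1}\|P\|_F^2$.
2. $P\otimes z=\Gamma(P)+V+E$, *where* $\|V\|_{\rm op}\le K\|P\|_{\rm op}$ *and* $\|E\|_F^2\lesssim r^{\omega-2}\|P\|_F^2$.
3. $\Gamma(P)=V'+E'$, *where* $\|V'\|_{\rm op}\le K\sqrt r\,\|P\|_{\rm op}$ *and* $\|E'\|_F^2\lesssim r^{\omega-2}\|P\|_F^2$.

*Proof.* Write $P=\sum_pI_p(A_p)$, where $A_p$ has symmetric rows. Then $\|A_p\|_{\rm op}\le\|P\|_{\rm op}$ and $\|A_p\|_F\le\|P\|_F$. Let $A_p\otimes_jS_q$ be the matrix whose rows are the contractions of a row of $A_p$ with a row of $S_q$. We claim that
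$$\|A_p\otimes_jS_q\|_{\rm op}^2\le r^j\|A_p\|_{\rm op}^2,\qquad\|A_p\otimes_jS_q\|_F^2\le r^{q-j}\|A_p\|_F^2.\tag{4}$$

The contracted indices range over $[r]^j$, because $F$ depends only on $g$. Thus $A_p\otimes_jS_q$ is the Kronecker product $A_p\otimes S_q$ composed with the map that inserts $\sum_{\mathbf i\in[r]^j}e_{\mathbf i}\otimes e_{\mathbf i}$. That map has norm $r^{j/2}$, so (2) gives the first bound.

For $v\in\mathbb R^{[r]^j}$, (2) also gives $\|S_q(v\otimes\mathrm{Id}_{r^{q-j}})\|_F^2\le r^{q-j}|v|^2$. Sum this over the slices $v$ of $A_p$ obtained by fixing a row and all uncontracted indices. This proves the second bound.

Now put
$$C_j=\sum_{p,q}j!\binom pj\binom qjI_{p+q-2j}(A_p\otimes_jS_q).$$
By (4),
$$\|C_j\|_{\rm op}^2\lesssim r^j\|P\|_{\rm op}^2,\qquad\|C_j\|_F^2\lesssim r^{\omega-j}\|P\|_F^2 .$$
By (1) and the identity $pq\,(j-1)!\binom{p-1}{j-1}\binom{q-1}{j-1}=j\cdot j!\binom pj\binom qj$,
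$$P\otimes F=\sum_{j=0}^\omega C_j,\qquad\Gamma(P)=\sum_{j=1}^\omega jC_j .$$
This proves part 1, and part 3 with $V'=C_1$.

For part 2, write $B\xi=I_1(\tilde B)$ with $\tilde B=[\,0\ \ B\,]$. By (1), $P\otimes B\xi=C_0'+C_1'$, where
$$C_0'=\sum_pI_{p+1}(A_p\otimes\tilde B),\qquad C_1'=\sum_pp\,I_{p-1}(A_p\otimes_1\tilde B).$$
Since $\|B\|_{\rm op}\le1$, we have $\|C_0'\|_{\rm op}\lesssim\|P\|_{\rm op}$ and $\|C_1'\|_F\lesssim\|P\|_F$. Take $V=C_0+C_0'$ and $E=C_1'+\sum_{j\ge2}(1-j)C_j$. ∎

### 6.2 Proof of Theorem 6.1

We have $\|G_0\|_F^2\le d\lesssim r^\omega$, so part 1 of Lemma 6.2 gives $\|G_k\|_F^2\lesssim r^{m_k+k}$. We prove by induction that, for $0\le k<\omega$,
$$\|P_k\|_{\rm op}\le\nu_k/K,\qquad\|P_k\|_F^2\lesssim r^{m_k+k},\qquad\|\Gamma(P_k)-G_{k+1}\|_F^2\lesssim r^{m_{k+1}+k}.\tag{5}$$
This holds for $k=0$, since $P_0=z$ and $\Gamma(z)=G_1$.

Assume (5) for some $k<\omega$, and let $Y=P_k\otimes z$. Recall that $m_{k+1}=m_k+\omega-2$. Apply parts 2 and 3 of Lemma 6.2, absorbing $\Gamma(P_k)-G_{k+1}$ into the error terms. This gives
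$$Y=G_{k+1}+V+E,\qquad G_{k+1}=V'+E',$$
where $\|V\|_{\rm op}\le\nu_k$, $\|V'\|_{\rm op}\le\sqrt r\nu_k$, and $\|E\|_F^2+\|E'\|_F^2\lesssim r^{m_{k+1}+k}$.

The coordinates of $G_{k+1}$ are polynomials of degree at most $m_{k+1}$ in $r$ variables. Hence $\operatorname{rank}G_{k+1}\lesssim r^{m_{k+1}}$.

Because $\|W_k\|_{\rm op}\le1$, the matrix diagonalized in Step 2 lies between $YY^\top$ and $4(YY^\top+\mathrm{Id})$. Apply Lemma 5.5 with $\nu=\nu_k\lesssim r^{k/2}$ and $\nu'=\sqrt r\nu_k$. Since $P_{k+1}=\Pi^{(k)}Y$, we obtain
$$\|P_{k+1}\|_{\rm op}\le10\sqrt r\nu_k=\nu_{k+1}/K,\qquad\|P_{k+1}-G_{k+1}\|_F^2\lesssim r^{m_{k+1}+k}.$$

The second bound is the theorem for $k+1$. If $k+1<\omega$, it also gives the last two parts of (5) for $k+1$: use the triangle inequality for one, and apply part 1 of Lemma 6.2 to $P_{k+1}-G_{k+1}$ for the other. ∎

## 7 Recovering the Network from One Sample

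Let $J(g)\in\mathbb R^{d\times r}$ be the Jacobian of $F$, so that $G_1=JJ^\top$. Let $D=\mathbb EJ^\top J$. We reshape values of $P_1$ into $d\times d$ matrices. We reshape values of $P_\omega$ and $G_\omega$ into $d\times d^\omega$ matrices, with the first tensor index labelling rows. Set
$$\theta=r^{-1/(\omega+1)},\qquad\tau=\theta r^{\omega-1}.$$

> **Algorithm 2.** *Input:* the maps $P_1,P_\omega$ and one sample $z_0$.
> 1. Let $\hat G$ be a positive semidefinite matrix of rank at most $r$ nearest to $P_1(z_0)$ in Frobenius norm.
> 2. Let $(\lambda_i,u_i)_{i\le s}$ be the eigenpairs of $\hat G$ with $\lambda_i\ge\tau$. Let $R\in\mathbb R^{d\times r}$ have columns $u_i/\sqrt{\lambda_i}$, followed by $r-s$ zero columns.
> 3. Set $\tilde T=P_\omega(z_0)R^{\otimes\omega}/\omega!$.
> 4. Obtain $\hat T$ by projecting each row of $\mathrm{clip}(\tilde T)$ onto the symmetric traceless tensors. Output $\hat F(x)=\hat Tx^{\otimes\omega}$.

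**Theorem 7.1.** *Suppose that $z_0$, $g_0$ and $J=J(g_0)$ satisfy*
$$\|P_1(z_0)-JJ^\top\|_F^2\lesssim r^{2\omega-2},\quad\|J^\top J-D\|_F^2\lesssim r^{2\omega-2},\quad\|P_\omega(z_0)-G_\omega(g_0)\|_F^2\lesssim r^{\omega^2-1}.\tag{6}$$
*Then $\mathrm{dist}(F,\hat F)^2\lesssim\theta r^\omega$.*

### 7.1 Structure of the derivatives

**Lemma 7.2.** *At every point $g_0$, we have $G_\omega(g_0)=\omega!\,T(J^\top)^{\otimes\omega}+L$ with $\operatorname{rank}L\lesssim r^{\omega-1}$.*

*Proof.* By the Leibniz rule and induction on $k$, the column of $G_k$ indexed by $(c_1,\dots,c_k)$ has the form
$$\nabla^kF[\nabla F_{c_1},\dots,\nabla F_{c_k}]+\sum_{1\le|\alpha|<k}h_{\alpha,c}\,\partial^\alpha F,$$
where the $h_{\alpha,c}$ are scalar polynomials. For $k=\omega$ we have $\nabla^\omega F=\omega!\,T$. The remaining terms lie in the span of the $O(r^{\omega-1})$ vectors $\partial^\alpha F(g_0)$ with $|\alpha|<\omega$. ∎

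The next lemma says that the Jacobian at a typical point sees every important seed direction.

**Lemma 7.3.** *We have $\mathbb E\|J^\top J-D\|_F^2\lesssim r^{2\omega-2}$. Moreover, $\|T(\Pi\otimes\mathrm{Id})\|_F^2\le\operatorname{Tr}(D\Pi)$ for every orthogonal projector $\Pi$ on $\mathbb R^r$.*

*Proof.* For $\mathbf l\in[r]^j$, let $S_p^{\mathbf l}$ be the column submatrix of $S_p$ whose last $j$ indices equal $\mathbf l$. Expand $(J^\top J)_{ii'}=\sum_a\partial_iF_a\,\partial_{i'}F_a$ using (1). This writes $J^\top J$ as a sum of terms indexed by $1\le p,q\le\omega$ and $0\le j<\min(p,q)$.

The term $(p,q,j)$ has Hermite degree $p+q-2-2j$. Up to a constant factor and a reshaping, its coefficient array is
$$X_{pqj}=\sum_{\mathbf l\in[r]^j}(S_p^{\mathbf l})^\top S_q^{\mathbf l}.$$
Each summand has operator norm at most $1$ and rank at most $r^{\min(p,q)-j}$. Hence $\|X_{pqj}\|_F^2\le r^{\min(p,q)+j}$. This is at most $r^{2\omega-2}$ unless $p=q=\omega$ and $j=\omega-1$, and that term is constant. The first claim follows.

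For a unit vector $v$, the top Hermite component of $\partial_vF$ is $\omega I_{\omega-1}(T(v\otimes\mathrm{Id}))$. So $v^\top Dv=\mathbb E|\partial_vF|^2\ge\|T(v\otimes\mathrm{Id})\|_F^2$. Sum over an orthonormal basis of the range of $\Pi$. ∎

### 7.2 Proof of Theorem 7.1

Write $X\approx X'$ if $X-X'$ is the sum of a matrix of rank $O(\theta r^\omega)$ and a matrix of squared Frobenius norm $O(\theta r^\omega)$. We show that $\tilde T\approx TU^{\otimes\omega}$ for some $U\in O(r)$.

**Removing the unwanted terms.** We have $\|R\|_{\rm op}^2\le1/\tau$, and
$$r^{\omega^2-1}/\tau^\omega=r^{\omega-1}\theta^{-\omega}=\theta r^\omega .$$
So (6) and Lemma 7.2 give $\tilde T\approx T(J^\top R)^{\otimes\omega}$.

**Fixing the gauge.** The matrix $JJ^\top$ is a candidate in Step 1, so $\|\hat G-JJ^\top\|_F\lesssim r^{\omega-1}$.

Take a polar decomposition $J^\top R=UH$, with $U\in O(r)$ and $H\succeq0$. Let $\Lambda$ project onto the first $s$ coordinates. Then $H=\Lambda H\Lambda$ and $R^\top\hat GR=\Lambda$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$,
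$$\|H-\Lambda\|_F\le\|H^2-\Lambda\|_F=\|R^\top(JJ^\top-\hat G)R\|_F\lesssim1/\theta .$$

Obtain $H'$ from $H$ by replacing each eigenvalue above $2$ with $1$. Then
$$\operatorname{rank}(H-H')\lesssim\theta^{-2},\qquad\|H'\|_{\rm op}\le2,\qquad\|H'-\Lambda\|_F^2\lesssim\theta^{-2}.$$
Changing one tensor factor at a time gives
$$\operatorname{rank}(H^{\otimes\omega}-H'^{\otimes\omega})\lesssim r^{\omega-1}\theta^{-2},\qquad\|H'^{\otimes\omega}-\Lambda^{\otimes\omega}\|_F^2\lesssim r^{\omega-1}\theta^{-2}.$$
Both bounds are $O(\theta r^\omega)$, because $\theta^3\ge1/r$. As $\|T\|_{\rm op}\le1$, it follows that $\tilde T\approx TU^{\otimes\omega}\Lambda^{\otimes\omega}$.

**The discarded directions.** Let $\Pi=U(\mathrm{Id}-\Lambda)U^\top$. Then $R^\top J\Pi=H(\mathrm{Id}-\Lambda)U^\top=0$, so the columns of $J\Pi$ are orthogonal to $u_1,\dots,u_s$.

Let $Q$ project onto the span of these columns. It has rank at most $r$, and $Q\hat GQ\preceq\tau Q$. Therefore
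$$\|J\Pi\|_F^2\le\operatorname{Tr}(QJJ^\top)\le r\tau+\sqrt r\,\|\hat G-JJ^\top\|_F\lesssim\theta r^\omega,$$
where we used $\theta\ge r^{-1/2}$. By (6),
$$\operatorname{Tr}(D\Pi)\le\|J\Pi\|_F^2+\sqrt r\,\|J^\top J-D\|_F\lesssim\theta r^\omega .$$

The projector $\mathrm{Id}-\Lambda^{\otimes\omega}$ is dominated by the sum of the $\omega$ projectors that apply $\mathrm{Id}-\Lambda$ to one factor. Since the rows of $T$ are symmetric, Lemma 7.3 gives
$$\|TU^{\otimes\omega}(\mathrm{Id}-\Lambda^{\otimes\omega})\|_F^2\le\omega\|T(\Pi\otimes\mathrm{Id})\|_F^2\lesssim\theta r^\omega .$$
Hence $\tilde T\approx TU^{\otimes\omega}$.

**Clipping.** Since $\|TU^{\otimes\omega}\|_{\rm op}\le1$, Lemma 5.4 gives $\|\mathrm{clip}(\tilde T)-TU^{\otimes\omega}\|_F^2\lesssim\theta r^\omega$.

Traceless tensors have codimension at most $r^{\omega-2}$ among symmetric tensors. The projection in Step 4 therefore moves $TU^{\otimes\omega}$ by at most $r^{\omega-2}$ in squared Frobenius norm. So $\|\hat T-TU^{\otimes\omega}\|_F^2\lesssim\theta r^\omega$.

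Because $\hat T$ is traceless, $\hat F=I_\omega(\hat T)$. The Hermite components of $F(Ug)$ of degree below $\omega$ together have rank $O(r^{\omega-1})$ and operator norm at most $1$. We conclude that
$$\mathbb E|F(Ug)-\hat F(g)|^2\le\omega!\,\|\hat T-TU^{\otimes\omega}\|_F^2+O(r^{\omega-1})\lesssim\theta r^\omega.\qquad∎$$

## 8 Putting Everything Together

*Proof of Theorem 2.2.* Take $\varepsilon_0\le0.01$ small enough for Lemma 5.3. Compute rough moments and run Algorithm 1. Then run Algorithm 2 on a uniformly random member of the sample. All matrices involved have size $r^{O(\omega^2)}$.

Suppose the rough moments are valid. By Theorem 6.1 and Lemma 7.3, the three bounds in (6) hold in expectation over a fresh $(g_0,\xi_0)$. Here we use $m_1=2\omega-2$ and $m_\omega+\omega-1=\omega^2-1$.

The maps $P_k$ depend on the data. However, the entries of the three error matrices in (6) always lie in one fixed space of polynomials, spanned by the entries of
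$$z^{\otimes2},\quad z^{\otimes(\omega+1)},\quad G_1,\quad G_\omega,\quad J^\top J-D .$$
This space has dimension $r^{O(\omega^2)}$. By Lemma 5.1, with probability $0.99$ the three bounds also hold on average over the sample before corruption.

By Markov's inequality, (6) then holds at a random index with probability $0.97$, after enlarging the constants. That index is uncorrupted with probability at least $0.99$. The total failure probability is at most $0.06$, and Theorem 7.1 completes the proof. ∎

*Proof of Corollary 2.3.* Linear independence gives $\Sigma\succ0$ and $d\le\binom{r+\omega}{\omega}\le(r+1)^\omega$. By Lemma 5.1, $O(d^2)$ samples give $\hat\Sigma$ with $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$, with probability $0.99$.

Put $W=(2\hat\Sigma)^{-1/2}$. Then $W\Sigma W\preceq\mathrm{Id}$, and $|\Sigma^{-1/2}v|^2\le3|Wv|^2$ for all $v$. Apply Theorem 2.2 to fresh samples of $WF(g)$ and multiply its output by $W^{-1}$. Finally, $\mathbb E|\Sigma^{-1/2}F(g)|^2=d$. ∎

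## 9 Lower Bounds

Call $F$ *isotropic* if $\mathbb EFF^\top=\mathrm{Id}$. In both constructions below, $w$ is the tensor product of $\omega-2$ separate blocks of $n$ seed variables. When $\omega=2$ we set $w=1$.

**Proposition 9.1.** *For every $n$, there are homogeneous isotropic networks $F,F'$ with $r=(\omega+4)n$ and $d=2n^{\omega-1}$ that have the same law and satisfy*
$$\mathrm{dist}(F,F')^2\ge n^{\omega-1}/\omega=d/(2\omega).$$
*The bound $n^{\omega-1}/\omega$ also holds for such a pair with $r=(2\omega+4)n$ and $d\ge n^\omega$.*

By the triangle inequality, no number of samples can reduce the error in Theorem 2.2 below order $r^{\omega-1}$.

*Proof.* For $s,x,y\in\mathbb R^2$, define
$$f=\tfrac1{\sqrt2}(s_1x_1+s_2x_2,\ s_1x_2-s_2x_1),\qquad f'=\tfrac1{\sqrt2}(s_1x_1+s_2x_2,\ s_1y_1+s_2y_2).$$
Conditioned on $s$, both have law $N(0,\frac12|s|^2\mathrm{Id}_2)$. Form $F$ by concatenating $n$ copies of $f$ on disjoint variables and tensoring with $w$. Form $F'$ from $f'$ in the same way. Both networks are isotropic, and they have the same law.

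The two monomials in any coordinate of $F'$ differ in two variables. Hence $D'=\mathbb EJ'^\top J'$ is diagonal. Each diagonal entry is at least $n^{\omega-2}/2$.

Since $F$ ignores the $y$ variables, for any $U\in O(r)$ the map $F\circ U$ is constant along a subspace of dimension $2n$. The difference $\Delta=F\circ U-F'$ has pure Hermite degree $\omega$. Keeping only the derivatives along that subspace, we get
$$\omega\,\mathbb E|\Delta|^2=\mathbb E\|\nabla\Delta\|_F^2\ge2n\cdot n^{\omega-2}/2 .$$

For the last claim, append to both networks the tensor product of $\omega$ fresh blocks of $n$ variables. The new diagonal entries of $D'$ equal $n^{\omega-1}$, so the same argument applies. ∎

**Proposition 9.2.** *For every $k$ there is $c=c(k,\omega)>0$ such that, for infinitely many $r$, there are homogeneous isotropic networks with $d\ge cr^\omega$ whose moments agree up to order $k$ and whose laws satisfy $W_2^2\ge cd$.*

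*Proof.* Fix an even $m>\max(k,2)$, and take seed blocks $x_1,\dots,x_m\in\mathbb R^n$. Let
$$F_\pm=(x_1\otimes x_2,\ \dots,\ x_{m-1}\otimes x_m,\ \pm x_m\otimes x_1)\otimes w .$$
Then $r=(m+\omega-2)n$ and $d=mn^\omega$. The coordinates are distinct multilinear monomials up to sign, so both networks are isotropic.

A moment of order at most $k$ omits one of the $m$ groups of outputs, say group $\ell$. If $\ell=m$, that moment is clearly the same for both networks. Otherwise, negate $x_1,\dots,x_\ell$. This changes the signs of groups $\ell$ and $m$ only, so the moments again agree.

Now choose one variable in each block $x_j$ and one coordinate of $w$. These choices select $m$ outputs, one from each group. Their product is almost surely positive under $F_+$ and negative under $F_-$. So in any coupling $(z,z')$ of the two laws, some selected output has opposite signs in $z$ and $z'$. Therefore
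$$\mathbb E\sum_{a\text{ selected}}(z_a-z_a')^2\ge\mathbb E\min_{a\text{ selected}}z_a^2=c_0,$$
where $c_0>0$ depends only on $m$ and $\omega$. A uniformly random choice selects each output with probability $m/d$. Averaging gives $\mathbb E|z-z'|^2\ge c_0d/m$. ∎

## 10 Open Questions

Do $r^{\omega-1+\delta}$ independent outputs suffice for every $\delta>0$? The rank bound in Lemma 7.2 matches Proposition 9.1, so the larger exponent in our theorem comes from estimating and inverting the derivatives. It would also be interesting to find an analogue of Lemma 6.2 for non-polynomial activations.
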